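# Non-Rectangular Average-Reward Robust MDPs: The Switching Complexity of Optimal Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far from stationary an optimal policy must be in a non-rectangular average-reward robust Markov decision process. Our measure is the expected number of times the controller replaces its stationary decision rule over the infinite horizon, maximized over the ambiguity set. Online reinforcement learning can require infinitely many switches. We show that exact robust optimality needs only a bounded expected number under weak communication, and we determine the worst case with its leading constant. With $n$ states and $K\to\infty$ actions, it is $(2n+o(1))\ln K$ for ambiguity sets that are compact or communicating, and $(n^2+n-2+o(1))\ln K$ for general weakly communicating sets. The bounds involve no horizon, gap, diameter or bias span. For compact communicating semialgebraic sets of dimension $d$, the complexity is at most $2d+1$.

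## 1 Introduction

A robust Markov decision process (MDP) evaluates a policy at the least favorable transition kernel in an ambiguity set $\mathcal P$. In the classical rectangular theory, its solution is a single stationary decision rule, which can be inspected once and then left in place.

Stationary rules are no longer enough when the ambiguity is coupled across states. Wang and Si (2026) study an adversary who fixes one weakly communicating kernel for all time. They show that history-dependent policies attain $\alpha^*=\inf_{p\in\mathcal P}\alpha_p$, the smallest optimal gain in the set, and that every online reinforcement learning (RL) policy does so. Their constructions restart in each epoch and put no limit on how often the decision rule is revised. Two examples show why the number of revisions is of interest.

**Example 1:** (approved protocols). A treatment protocol may need a new approval whenever it changes. The cost of adaptivity is then the number of revisions over the lifetime of the system.

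**Example 2:** (factor models). A large model may depend on a few unknown factors. One would like the number of revisions to depend only on the number of factors.

This paper asks how many revisions exact robust optimality requires. It is not evident that any uniform bound exists. A rule may miss $\alpha^*$ by an arbitrarily small amount, and yet it must eventually be abandoned. Meanwhile, using it may reveal nothing about the alternatives.

We show that the number is finite and only logarithmic in the number of actions, whereas online RL can force infinitely many revisions. Learnability is therefore sufficient for robust optimality but demands much more adaptivity.

### 1.1 Review of Relevant Literature

**Robust MDPs:** The rectangular theory is developed by Iyengar (2005) and Wiesemann et al. (2013). Grand-Clément et al. (2023) show that stationary policies can fail under the average-reward criterion. Li and Zhou (2026) prove a Bayesian duality for static uncertainty with finite-horizon or discounted rewards. The closest work is Wang and Si (2026), whose model we adopt. Like them, we follow a rule until the data reject it.

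**Learning with few switches:** UCRL2 uses $O(nK\log T)$ rules up to time $T$ (Jaksch et al., 2010). Bai et al. (2019) study switching costs in episodic RL. Bounds of order $\log\log T$ are known for bandits (Cesa-Bianchi et al., 2013) and episodic MDPs (Qiao et al., 2022). All of these grow with $T$. Huang et al. (2022) count the deployments needed to reach a fixed accuracy. Bubeck et al. (2013) show that knowing the optimal mean of a bandit permits bounded, gap-dependent regret. We require exact optimality, an infinite horizon and a gap-free bound simultaneously, and we know of no earlier result of this kind.

**Mind changes and online algorithms:** Choosing uniformly among surviving candidates gives harmonic bounds in inductive inference (Freivalds et al., 1991) and metrical task systems (Borodin et al., 1992). Our upper bounds use this idea. The use of successive boundaries in Theorem 2 follows the topological view of mind changes in Luo and Schulte (2006). Our lower bound hides ranks behind widely separated random scales, a device also used for online ordinal problems (Gravin et al., 2023).

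### 1.2 Contributions and Organization

Section 2 defines the switching complexity. Sections 3 and 4 bound its largest possible value as follows, for all $n,K\ge2$. Here $g_K\ge\max\{1/2,\,2\ln K-2\}$ is defined in (4.1).

| Ambiguity sets | Lower bound | Upper bound |
|---|---|---|
| Communicating | $n\,g_K$ | $2n\ln K+1$ |
| Compact, weakly communicating | $n\,g_K$ | $2n\ln K+O(n\ln(1+\ln K))$ |
| Weakly communicating | $\frac12(n^2+n-2)\,g_K$ | $(n^2+n-2)\ln K+4(n-1)$ |

In each row the bounds agree up to an absolute constant, and their ratio tends to one as $K\to\infty$. The upper bounds are Theorem 1 and the lower bounds are Theorem 3. Theorem 2 treats low-dimensional sets, and Proposition 4.1 gives the contrast with online RL. Auxiliary lemmas are proved in Appendix A.

## 2 Switching Policies and the Optimal Robust Control Problem

Let $S$ and $A$ be finite, with $n=|S|$ and $K=|A|\ge2$. The reward $r:S\times A\to[0,1]$ is known. We write $pv(s,a)=\sum_{s'}p(s'|s,a)v(s')$, denote the point mass at $s$ by $\delta_s$, and put $h_k=\sum_{i=1}^k1/i$, with $h_0=0$.

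A *rule* $\Delta$ assigns to each state a distribution on $A$. The *uniform rule* gives every action probability $1/K$.

**Definition 1 (Switching Policies).** A switching policy $\sigma$ selects at time $t$ a rule $\Delta_t$, as a measurable function of $(X_0,A_0,\dots,X_t)$ and an independent random seed. It then draws $A_t\sim\Delta_t(\cdot|X_t)$. Its number of switches is
$$N=\sum_{t\ge1}\mathbf 1\{\Delta_t\ne\Delta_{t-1}\}.$$
On $\{N<\infty\}$, the final rule is denoted by $\Delta_\infty$.

Averaging over the seed gives an ordinary randomized history-dependent policy. For an initial distribution $\mu$ and a kernel $p$, let
$$\underline\alpha(\mu,\sigma,p)=\liminf_{T\to\infty}\frac1T E_\mu^{\sigma,p}\sum_{t<T}r(X_t,A_t).$$

### 2.1 Dynamic Programming and the Switching Complexity

A kernel $p$ is *weakly communicating* if there is a set $C_p$, closed under all actions, whose states reach one another under the uniform rule, and all other states are transient under every rule. It is *communicating* if $C_p=S$. An ambiguity set has either property if all its members do.

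For weakly communicating $p$, the optimal gain $\alpha_p$ is the same from all states. It is the unique constant for which
$$\alpha_p+v(s)=\max_a\{r(s,a)+pv(s,a)\},\qquad s\in S,\tag{2.1}$$
has a solution $v$ (Puterman, 1994, Chapters 8–9). Given a solution, the *gap* of $(s,a)$ is
$$\gamma(s,a)=\alpha_p+v(s)-r(s,a)-pv(s,a)\ge0.$$
The next fact also appears in Appendix A.1 of Wang and Si (2026).

**Lemma 1.** *On a compact set of weakly communicating kernels, the spans $\max v-\min v$ of the solutions of (2.1) are uniformly bounded.*

No policy can guarantee more than $\alpha^*=\inf_{p\in\mathcal P}\alpha_p$. We call $\sigma$ *robust-optimal* if $\underline\alpha(\mu,\sigma,p)\ge\alpha^*$ for every $p\in\mathcal P$.

**Definition 2 (Switching Complexity).**
$$N^*(\mu,\mathcal P)=\inf_{\sigma\text{ robust-optimal}}\ \sup_{p\in\mathcal P}E_\mu^{\sigma,p}N.$$

## 3 Robust-Optimal Policies with Finitely Many Switches

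**Theorem 1.** *Let $\mathcal P$ be weakly communicating and let $\mu$ be arbitrary.*

*(a) If $\mathcal P$ is communicating, then $N^*(\mu,\mathcal P)\le2n\ln K+1$.*

*(b) In general, $N^*(\mu,\mathcal P)\le(n^2+n-2)\ln K+4(n-1)$.*

*(c) If $\mathcal P$ is compact, then*
$$N^*(\mu,\mathcal P)\le2\Big(1+\frac1{\ln K}\Big)\big(n\ln K+1+2n\ln(1+\ln K)\big).$$

Our policies earn a long-run average of at least $\alpha^*$ almost surely, so they are robust-optimal by Fatou's lemma. In (a) and (b), they depend on $\mathcal P$ only through the number $\alpha^*$.

### 3.1 Confidence Regions and Candidate Rules

Fix a target $\alpha$ and an error level $\rho\in(0,1)$. The policies operate in *runs*, each of which uses only its own data. For the analysis, attach to each run and each pair $(s,a)$ an independent stack of i.i.d. samples from $p(\cdot|s,a)$. The $k$th use of the pair in that run consumes the $k$th sample. Let $\hat p_k(\cdot|s,a)$ be the empirical law of the first $k$ samples.

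For a vector of counts $\mathbf m=(m(s,a))$, let $\mathcal U(\mathbf m)$ be the set of kernels $q$ such that
$$|q(s'|s,a)-\hat p_k(s'|s,a)|\le\sqrt{\frac{\ln(4n^2Kk^2/\rho)}{2k}}$$
for all $s,a,s'$ and all $1\le k\le m(s,a)$. These sets are compact and decrease in $\mathbf m$. Hoeffding's inequality and the strong law give two further properties.

- **(U1)** With probability at least $1-\rho$, we have $p\in\mathcal U(\mathbf m)$ for all $\mathbf m$.
- **(U2)** Almost surely, as $m(s,a)\to\infty$, the $(s,a)$ rows of the members of $\mathcal U(\mathbf m)$ converge uniformly to $p(\cdot|s,a)$.

We write $\mathcal U$ for the region at the current counts. For a deterministic rule $\Delta$ and $b\ge0$, define the compact set
$$\mathcal V_\Delta(b)=\big\{q:\ \exists v\in[0,b]^S\text{ with }r(s,\Delta(s))+qv(s,\Delta(s))\ge\alpha+v(s)\text{ for all }s\big\}.$$
If $\alpha_q\ge\alpha$ and (2.1) for $q$ has a solution of span at most $b$, then $q\in\mathcal V_\Delta(b)$ for a rule $\Delta$ attaining the maxima.

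A deterministic rule is a *candidate* as long as $\mathcal U\cap\mathcal V_\Delta(b)\ne\varnothing$.

**Lemma 2.** *Consider the event that, within one run and for one value of $b$, a rule is used from some time on and remains a candidate forever. Almost surely on this event, the average reward converges to a limit of at least $\alpha$.*

### 3.2 Construction of the Policy

> **Policy 1** (for communicating kernels). Each run has three steps.
>
> 1. Use the uniform rule until every member of $\mathcal U$ is communicating. Let $b$ be the bound of Lemma 1 for the current $\mathcal U$, with $b=0$ if it is empty.
> 2. While a candidate exists, repeat the following round.
>    - *Trial.* Draw a candidate uniformly at random, and use it until it ceases to be a candidate.
>    - *Catch-up.* Let $\bar m$ be the largest count at that moment. Use the uniform rule until every count is at least $\bar m$.
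> 3. Use the uniform rule until $\mathcal U$ is empty. Then start a new run.

The catch-up step costs one switch. In return, it removes every rule that is at least as easy to reject as the one that has just failed.

**Proposition 3.1.** *Let $p$ be communicating and $\alpha$ arbitrary. The total number $R$ of trials in Policy 1 satisfies $N\le2R$ and*
$$ER\le\frac{n\ln K+1}{1-\rho}.$$
*Almost surely, one of the following holds.*

*(i) The last trial never ends, $N\le2R-1$, and the average reward converges to a limit of at least $\alpha$.*

*(ii) The final rule is uniform and $\alpha_p<\alpha$.*

*Proof of Proposition 3.1.* Under the uniform rule all counts tend to infinity, so every catch-up step ends. Step 1 also ends, by (U2) and because the communicating kernels form an open set. Switches occur only when a trial begins or ends.

Fix a run. Once $b$ is set, define
$$\ell(\Delta)=\inf\{m:\ \mathcal U(m\mathbf 1)\cap\mathcal V_\Delta(b)=\varnothing\},$$
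with $\inf\varnothing=\infty$. This depends only on $b$ and the stacks.

Suppose there are $k$ candidates at a draw, and list them in nondecreasing order of $\ell$, with a fixed tie-breaking order. Let $J$ be the number listed after the drawn rule $\Delta$. Given the stacks and the past, $J$ is uniform on $\{0,\dots,k-1\}$.

If the trial ends, the counts at that time are at most $\bar m\mathbf 1$, so $\ell(\Delta)\le\bar m$. After the catch-up step, no rule with $\ell\le\bar m$ is a candidate. Hence at most $J$ candidates remain. Writing $Z=h_k-h_J$ for each round and telescoping over the run, we obtain
$$\sum Z\le h_{K^n}\le n\ln K+1.\tag{3.1}$$
Each $Z$ has conditional mean $1$, since $\sum_{j<k}h_j=kh_k-k$. A run therefore has at most $n\ln K+1$ trials in expectation.

By (U1), each run ends with conditional probability at most $\rho$. This gives the bound on $ER$ and shows that there is almost surely a last run.

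The last run stays forever in a trial or in Step 3. In the first case, Lemma 2 gives (i). In the second, all counts diverge and $\mathcal U$ is never empty. By compactness and (U2), $p$ then belongs to $\mathcal U$ at all times, including the time when $b$ was set. If $\alpha_p\ge\alpha$, some rule would remain a candidate forever, and Step 3 could not have begun. This gives (ii). ∎

### 3.3 Proof of Theorem 1

We take $\alpha=\alpha^*$ and, in each part, let $\rho\downarrow0$ at the end.

**Part (a).** Alternative (ii) of Proposition 3.1 is excluded. Hence $EN\le2(n\ln K+1)/(1-\rho)-1$.

**Part (b).** Consider the directed graph of the states and transitions observed up to time $t$. Let $C_t$ be its strongly connected component containing $X_t$. A *phase* is a maximal time interval on which $C_t$ is constant. There are three possibilities at each step.

- If $X_{t+1}\in C_t$, the components do not change.
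- If $X_{t+1}$ is new, a phase with a one-state component begins.
- Otherwise, the trajectory already contains a path from $X_{t+1}$ to $X_t$, so several components merge.

Let $D$ be the number of observed states minus the number of components. It increases strictly at each merger and is otherwise constant. Also $|C_t|\le D+1\le n$. Thus there are at most $n$ one-state phases. The other phases have distinct values of $D+1\in\{2,\dots,n\}$, which bound their sizes. In particular, at most $2n-2$ phases ever end.

In a phase with component $C$, start Policy 1 afresh on the state space $C$, extending its rules outside $C$ in a fixed way. Define a kernel on $C$ by
$$p^C(s'|s,a)=p(s'|s,a)/p(C|s,a),$$
using $\delta_s$ if the denominator vanishes. It is communicating, because observed transitions have positive probability.

Given the past, the phase has the law of Policy 1 under $p^C$, killed after each use of $(s,a)$ with probability $1-p(C|s,a)$. So it contains at most $2(|C|\ln K+1)/(1-\rho)$ switches in expectation. It contains none if $|C|=1$, since then $\mathcal U$ never changes. Therefore
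$$EN\le2n-2+\frac2{1-\rho}\sum_{m=2}^n(m\ln K+1),$$
which gives the stated bound.

It remains to exclude alternative (ii) in the last phase. Under (ii), every pair in $C\times A$ is used infinitely often without killing. Almost surely, this forces $C$ to be closed under $p$. But then $\alpha_{p^C}=\alpha_p\ge\alpha^*$, contradicting (ii).

**Part (c).** Let $b$ be the bound of Lemma 1 for $\mathcal P$. Use Step 2 alone, on the whole state space, and start a new run when no candidate remains. Phases are defined from the whole history as in (b), but they no longer cause restarts.

Suppose a rule is drawn in a phase with component $C$. We end its catch-up step once all counts on $C\times A$ reach $\bar m$, or once that phase is over. Since $p^C$ is communicating, this takes finite time. Call the round *interrupted* if the phase ends during it. At most $2n-2$ rounds are interrupted.

At each draw, redefine $\ell$ by replacing $m\mathbf 1$ with the vector equal to $m$ on $C\times A$ and to the current counts elsewhere. The argument for (3.1) applies to every uninterrupted round, and the number of candidates never increases within a run. So in each run, for every $c>0$,
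$$\sum\min\{Z,c\}\le n\ln K+1+2nc.$$

Let $\xi$ be the first of $k$ independent standard exponential variables, and let $J$ of the others exceed it. Then $J$ is uniform on $\{0,\dots,k-1\}$ and $E[\xi|J]=h_k-h_J$. By Jensen's inequality, each $\min\{Z,c\}$ has conditional mean at least $E\min\{\xi,c\}=1-e^{-c}$. A run thus has at most $(n\ln K+1+2nc)/(1-e^{-c})$ trials in expectation. Take $c=\ln(1+\ln K)$ and use $N\le2R$.

A run ends only if $p$ leaves $\mathcal U$, so there are at most $1/(1-\rho)$ runs in expectation. The last one stays in a trial forever, and Lemma 2 applies. ∎

### 3.4 Low-Dimensional Ambiguity Sets

The next result covers, for example, a communicating polynomial image of a $d$-dimensional box of factors.

**Theorem 2.** *If $\mathcal P$ is compact, communicating and semialgebraic of dimension $d$, then $N^*(\mu,\mathcal P)\le2d+1$.*

*Proof of Theorem 2.* Take $\alpha=\alpha^*$ and $b$ from Lemma 1. The sets $\mathcal V_\Delta=\mathcal V_\Delta(b)$ cover $\mathcal P$, and they are semialgebraic by the Tarski–Seidenberg theorem. Define compact semialgebraic sets
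$$\mathcal F_d=\mathcal P,\qquad \mathcal F_{i-1}=\bigcup_\Delta\Big(\overline{\mathcal F_i\setminus\mathcal V_\Delta}\cap\mathcal V_\Delta\Big).$$
Every nonempty semialgebraic set $Y$ satisfies $\dim(\overline Y\setminus Y)<\dim Y$ (Bochnak et al., 1998, Proposition 2.8.13). Hence $\dim\mathcal F_i\le i$ and $\mathcal F_{-1}=\varnothing$. By construction, each point of $\mathcal F_i\setminus\mathcal F_{i-1}$ has a neighborhood in $\mathcal F_i$ that lies in a single $\mathcal V_\Delta$.

In each run, use the uniform rule until one of two events occurs.

- If $\mathcal U\cap\mathcal P=\varnothing$, start a new run.
- If $\varnothing\ne\mathcal U\cap\mathcal F_i\subseteq\mathcal V_\Delta$ for some $i$ and $\Delta$, use $\Delta$ until $\mathcal U\cap\mathcal F_i=\varnothing$. Then return to the uniform rule.

If neither event ever occurred, $\mathcal U$ would decrease to $\{p\}$. The second event would then occur for the index $i$ with $p\in\mathcal F_i\setminus\mathcal F_{i-1}$, a contradiction.

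Each index is used at most once per run, and each run ends with conditional probability at most $\rho$. The last run therefore stays in a trial forever, Lemma 2 applies, and $EN\le2(d+1)/(1-\rho)-1$. ∎

## 4 Lower Bounds on the Switching Complexity

Throughout this section, $S=\{0,\dots,n-1\}$ with $n\ge2$, $\mu=\delta_0$, and $r(s,a)=\mathbf 1\{s\ne0\}$. Define
$$g_k=2h_k+\frac1k-3.\tag{4.1}$$
This sequence is increasing, with $g_1=0$, $g_2=1/2$ and $g_k\ge2\ln k-2$.

### 4.1 Two Ambiguity Sets and a Comparison with Online RL

Let $\nu(0)=1/2$ and $\nu(s)=1/(2n-2)$ for $s\ne0$. Define
$$p_\varepsilon(\cdot|s,a)=\nu+\varepsilon(s,a)(\delta_0-\delta_1).$$
Let $\mathcal P_1$ consist of these kernels with $0\le\varepsilon\le1/(4n)$ and $\min_a\varepsilon(s,a)=0$ for every $s$. It is compact, and all its transition probabilities are positive. The function $v(s)=\mathbf 1\{s\ne0\}$ solves (2.1) with gain $1/2$ and gaps $\varepsilon(s,a)$.

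For $2\le m\le n$, put $S_m=\{0,\dots,m-1\}$. Call $p$ *$m$-regular* if every row at a state of $S_m$ has support exactly $S_m$, every other state moves to $0$, and $\alpha_p=1/2$. Such a kernel is weakly communicating, and we consider (2.1) on the closed set $S_m$ only. Let $\mathcal P_2$ be the set of all kernels that are $m$-regular for some $m$. Both ambiguity sets have $\alpha^*=1/2$.

**Theorem 3.** *For all $n,K\ge2$,*
$$N^*(\mu,\mathcal P_1)\ge n\,g_K,\qquad N^*(\mu,\mathcal P_2)\ge\tfrac12(n^2+n-2)\,g_K.$$

Optimality enters the proof only through the following lemma.

**Lemma 3.** *Let $p$ be weakly communicating, and let every row at a state of $S_m$ have support $S_m$. Suppose $\underline\alpha(\mu,\sigma,p)\ge\alpha_p$. Then, almost surely on $\{N<\infty\}$, the rule $\Delta_\infty$ uses only zero-gap actions on $S_m$.*

Combined with a change of measure in the manner of Lai and Robbins (1985), it separates robust optimality from online RL.

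**Proposition 4.1.** *Let $\mathcal P$ be the set of strictly positive kernels with $\alpha_p\ge1/2$. If $\underline\alpha(\mu,\sigma,p)=\alpha_p$ for all $p\in\mathcal P$, then $N=\infty$ almost surely under some $p\in\mathcal P$.*

*Proof of Proposition 4.1.* Let $\varepsilon$ equal $1/(4n)$ at one pair $(0,a)$ and vanish elsewhere. Suppose $N<\infty$ with positive probability under $p_\varepsilon$. By Lemma 3, for some $t$ the event
$$\{\Delta_u=\Delta_t\text{ for all }u\ge t,\ \ \Delta_t(a|0)=0\}$$
has positive probability. On this event the pair $(0,a)$ is used at most $t$ times. So the event also has positive probability under $p_{-\varepsilon}$.

Under $p_{-\varepsilon}$, rules avoiding $(0,a)$ earn $1/2$ and rules using it earn more. Thus $p_{-\varepsilon}\in\mathcal P$, and $a$ is its only zero-gap action at state $0$. This contradicts Lemma 3. ∎

### 4.2 An Expiry Game

When gaps have very different sizes, suboptimal actions become detectable one at a time. The following game describes this situation.

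There are $k$ arms, and time passes in stages $0,1,2,\dots$. The arms have distinct hidden *dates*, which are positive integers. An arm is *expired* from its date on, and the game ends on arrival at the largest date. The rules are as follows.

- The player holds a nonempty set of arms and pays $1$ for each choice of a set, including the first. It may choose several times in one stage.
- At every moment, it is told the dates of the expired arms in the set it holds.
- It may advance to the next stage only if that set contains no expired arm.

**Proposition 4.2.** *For every $K$ and $\eta>0$, there is a finitely supported law on the dates of $K$ arms under which every player pays at least $1+g_K-\eta$ in expectation.*

The law must prevent the player from inferring how many arms have expired from the time that has passed. We use independent increments of rapidly decreasing size, together with the following identity.

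**Lemma 4.** *Order $k$ arms uniformly at random, and fix a subset of $j$ arms. Let $M_i$ be the number of arms that come after the $i$th member of the subset in this order. For $1\le i\le j-1$,*
$$g_k-Eg_{M_i}=2(h_j-h_{j-i})-\frac{i}{(j-i)k}.$$

*Proof of Proposition 4.2.* Fix $\theta\in(0,1)$ and an integer $B\ge1+g_K$. Choose positive integers $L_1,\dots,L_K$ successively so that, with $W_k=L_1+\dots+L_{k-1}$,
$$L_k-W_k-B(2W_k+1)\ge\theta L_k.\tag{4.2}$$
Let $D_i$ be independent and uniform on $\{1,\dots,L_i\}$. In the *$k$-game*, the arms expire in an independent uniformly random order, at dates
$$D_k,\quad D_k+D_{k-1},\quad\dots,\quad D_k+\dots+D_1.$$
Any two dates differ by at most $W_k$. Let $Y$ consist of the order and $D_{k-1},\dots,D_1$. It determines all differences of dates. We use two properties.

- **Renewal.** Suppose the expiries are disclosed in order up to a stopping point, and $m$ arms remain. Measured from the last disclosed date, their dates have the law of the $m$-game.
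- **Shift.** Let $W_k<l\le L_k$. The event that a specified arm expires at $l$ has probability $1/L_k$ and is independent of $Y$. The same holds for the event that the first expiry occurs at $l$. Indeed, given $Y$, each event prescribes one admissible value of $D_k$.

Since the law is fixed, it suffices to consider deterministic players. Disclosure can only help the player. After a disclosure, we may delete the disclosed arms from its later sets, skipping empty sets, at no extra cost.

Define three optimal expected costs.

- $F_k$ is the cost of the $k$-game.
- $F_{k,j}$ is the cost when the player starts with a given set of $j$ arms for free. Thus $F_k=1+\min_jF_{k,j}$.
- $G_k$ is the cost when play starts, with no set held, at the expiry of a specified arm $x$, and all dates are measured from that moment. If $x$ expires last, the game is already over and nothing is paid.

Put $\phi_{k,1}=g_k$. For $2\le j\le k$, put $\phi_{k,j}=1+Eg_{M_1}$, where $M_1$ refers to a subset of size $j$. Lemma 4 and the monotonicity of $g$ give
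$$g_k\le\phi_{k,j}\le1+g_k.\tag{4.3}$$
We prove by induction on $k$ that
$$G_k\ge\theta^{k-1}g_k,\qquad F_{k,j}\ge\theta^k\phi_{k,j},\qquad F_k\ge\theta^k(1+g_k).\tag{4.4}$$
The third inequality follows from the second and (4.3). The case $k=1$ is immediate, so let $k\ge2$.

**Step 1: the bound on $G_k$.** We may assume that the player never includes $x$ in a set. Its first set $U$ is fixed, and is paid for with probability $1-1/k$. Let $j=|U|$, and define $M_1,\dots,M_j$ for the subset $U\cup\{x\}$.

Suppose $x$ is the $i$th member of this subset to expire. The index $i$ is uniform on $\{1,\dots,j+1\}$ and independent of $(M_1,\dots,M_j)$. We bound the expected remaining cost in three cases.

- If $i=1$, disclose all expiries through $x$. The player holds $j$ unexpired arms, so the cost is at least $F_{M_1,j}$.
- If $2\le i\le j$, make the same disclosure. The set $U$ contains an expired arm and must be replaced, so the cost is at least $F_{M_i}$.
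- If $i=j+1$, disclose only through the last expiry in $U$. The player faces the problem defining $G_{M_j}$, except that it also knows the distance from that expiry to the date of $x$. By Renewal, Shift and (4.2), the cost is at least $\theta G_{M_j}$.

For $j=1$, the induction hypothesis and Lemma 4 bound the total cost below by
$$\theta^{k-1}\big(1-1/k+Eg_{M_1}\big)=\theta^{k-1}g_k.$$

For $j\ge2$, note that $E\phi_{M_1,j}=1+Eg_{M_2}$. Let $I$ be the list obtained from $(1,\dots,j+1)$ by replacing its first entry with $2$ and its last with $j$. The total cost is at least $\theta^{k-1}$ times
$$1-\frac1k+\frac j{j+1}+\frac1{j+1}\sum_{i\in I}Eg_{M_i}.\tag{4.5}$$
Since $\sum_{i=1}^{j+1}(h_{j+1}-h_{j+1-i})=j+1$, the same sum over $I$ equals $j+1/j$. The function $i\mapsto i/(j+1-i)$ is convex and increasing, and the mean of $I$ exceeds $(j+1)/2$. Its average over $I$ is therefore at least $1$. By Lemma 4,
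$$\frac1{j+1}\sum_{i\in I}Eg_{M_i}\ge g_k-\frac{2j+2/j}{j+1}+\frac1k.$$
As $2/j\le1$, expression (4.5) is at least $g_k$.

**Step 2: the bound on $F_{k,j}$.** Until it hears of an expiry, a deterministic player follows a fixed timetable. In this timetable, let $U(l)$ be the set held on arrival at stage $l$, and let $c(l)$ be the number of choices paid for by then.

Call an integer $l\in(W_k,L_k]$ *quiet* if none of the first $B$ scheduled choices lies in $[l-W_k,l+W_k]$. By (4.2), at least $\theta L_k$ stages are quiet. For quiet $l$, define
$$\mathcal E_l=\begin{cases}\{x\text{ expires at }l\},&\text{if }c(l)<B\text{ and }U(l)=\{x\},\\ \{\text{the first expiry occurs at }l\},&\text{otherwise.}\end{cases}$$

These events are disjoint. Indeed, if $\mathcal E_l$ and $\mathcal E_{l'}$ both occur, then $|l-l'|\le W_k$. Quietness implies that both are defined by the same case and the same arm, so $l=l'$. By Shift, each has probability $1/L_k$ and is independent of $Y$. It is therefore enough to show that the expected cost given $\mathcal E_l$ is at least $\theta^{k-1}\phi_{k,j}$.

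If $c(l)\ge B$, the player has paid at least $B\ge\phi_{k,j}$ before the first expiry. Otherwise, it pays $c(l)$ and holds $U(l)$ until one of its members expires, since all dates lie in $[l-W_k,l+W_k]$. The expected remaining cost is at least $G_k$ if $|U(l)|=1$. If $|U(l)|\ge2$, disclosure through that expiry shows that it is at least $EF_{M_1}$, with $M_1$ defined for $U(l)$. By Step 1 and induction, the total is at least
$$c(l)+\theta^{k-1}\phi_{k,|U(l)|}.$$
If $c(l)=0$, then $|U(l)|=j$. If $c(l)\ge1$, the required bound follows from (4.3).

This proves (4.4). Taking $\theta$ close to $1$ completes the proof. ∎

### 4.3 From the Game to Robust MDPs

Let $p$ be $m$-regular, let $v$ solve (2.1), and suppose that all gaps vanish at some state $s\in S_m$. Since the reward takes both values on $S_m$, the function $v$ is not constant. Fix $s^-,s^+\in S_m$ with $v(s^-)<v(s^+)$, and fix $0<\bar\varepsilon<\min_ap(s^+|s,a)$.

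For $\varepsilon\in[0,\bar\varepsilon]^A$ with $\min_a\varepsilon_a=0$, obtain $p^\varepsilon$ by adding $\varepsilon_a(\delta_{s^-}-\delta_{s^+})$ to each row $(s,a)$. Then $p^\varepsilon$ is $m$-regular with the same solution $v$. The gap of $(s,a)$ is positive exactly when $\varepsilon_a>0$, and the gaps at other states are unchanged.

**Proposition 4.3.** *Suppose $\underline\alpha(\mu,\sigma,p^\varepsilon)\ge1/2$ and $E_\mu^{\sigma,p^\varepsilon}N<\infty$ for all such $\varepsilon$. Then*
$$\sup_\varepsilon E_\mu^{\sigma,p^\varepsilon}N\ge E_\mu^{\sigma,p}N+g_K.$$

*Proof of Proposition 4.3.* Fix $\eta>0$ and the law of Proposition 4.2, with the actions as arms. Let $L$ bound its dates. Fix also an integer $Q\ge1$ and $\rho>0$.

**Step 1: choice of scales.** Choose $t_0\ge1$ so that, under $p$, the expected number of switches after $t_0$ is at most $\eta$. Put $e_0=\bar\varepsilon$. For $l=1,\dots,L$, first choose
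$$0<e_l\le\min\{e_{l-1},\ \rho/t_{l-1}^2\}.$$
Then choose $t_l>t_{l-1}$ such that, for each of the finitely many $\varepsilon\in\{0,e_1,\dots,e_l\}^A$ with minimum zero,
$$P_\mu^{\sigma,p^\varepsilon}\big(\Delta_{t_l}(a|s)>0\text{ for some }a\text{ with }\varepsilon_a>0\big)\le\rho.\tag{4.6}$$
This is possible by Lemma 3. Stage $l$ consists of the transitions made at times $t_{l-1}\le t<t_l$, where $t_{-1}=0$.

Draw dates $(d_a)$. Set $\varepsilon_a=e_{d_a}$, except that the action with the largest date gets $\varepsilon_a=0$. The *true process* is generated by $\sigma$ and $p^\varepsilon$. The *masked process* is the same, except that in stage $l$ it omits the perturbations of the actions with $d_a>l$.

In stage $l$, the rows of the two processes differ by at most $e_{l+1}$ in total variation. They can thus be coupled to agree through stage $L-1$, except with probability at most $\sum_{l<L}t_le_{l+1}\le L\rho$.

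Similarly, up to time $t_l$, the true process is within $\rho$ in total variation of the process whose kernel omits all perturbations with $d_a>l$. By (4.6), the true rule $\Delta_{t_l}(\cdot|s)$ uses a perturbed action with $d_a\le l$ with probability at most $2\rho$. Call it a *failure* if the coupling breaks or this happens for some $l<L$. A failure has probability at most $3L\rho$.

**Step 2: a player for the game.** The player simulates the masked process. From time $t_0$ on, it holds the support of $\Delta_t(\cdot|s)$, and it leaves stage $l$ after selecting $\Delta_{t_l}$. The simulation needs only the dates of the expired actions in the set held, which the game supplies.

The player abandons the simulation if it would leave a stage illegally, or once it has made $Q$ choices after the first. It then holds the arms one at a time, each until its expiry, at a further cost of at most $K$.

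Let $N'$ count the switches of the true process after $t_0$. The player always pays at most $1+Q+K$. Without a failure, it pays at most $1+N'+K\mathbf 1\{N'\ge Q\}$. Averaging over the dates, Proposition 4.2 gives
$$g_K-\eta\le(1+K/Q)\,EN'+3L\rho(Q+K).$$

**Step 3: adding the earlier switches.** Up to time $t_0$, the laws under $p$ and $p^\varepsilon$ differ by at most $t_0e_1$, and there are at most $t_0$ switches. Their expected number under $p^\varepsilon$ is therefore at least $E_\mu^{\sigma,p}N-\eta-\rho$. Hence
$$\sup_\varepsilon E_\mu^{\sigma,p^\varepsilon}N\ge E_\mu^{\sigma,p}N-\eta-\rho+\frac{g_K-\eta-3L\rho(Q+K)}{1+K/Q}.$$
Let $\rho\downarrow0$, then $Q\to\infty$, and finally $\eta\downarrow0$. ∎

### 4.4 Proof of Theorem 3

Let $\sigma$ be robust-optimal for the set in question. We may assume that its expected number of switches is finite under each member.

**The set $\mathcal P_1$.** Start from $\varepsilon=0$, where all gaps vanish. Apply Proposition 4.3 at each state in turn, with $s^-=0$, $s^+=1$ and $\bar\varepsilon=1/(4n)$. The kernels remain in $\mathcal P_1$, and each application raises $EN$ by $g_K$, up to an arbitrarily small error. This gives the bound $ng_K$.

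**The set $\mathcal P_2$.** In the same way, from an $m$-regular kernel with no positive gap on $S_m$, we can raise $EN$ by $mg_K$, up to an arbitrarily small error. We now show that one unused state can erase all gaps with an arbitrarily small loss in $EN$.

Let $p$ be $m$-regular with $m<n$, and let $v$ solve (2.1). Choose $s^\pm$ as in Section 4.3. For small $e>0$, obtain $\tilde p$ by adding $e(\delta_{s^-}-\delta_{s^+})$ to every row on $S_m$. Then
$$\tilde\gamma(s,a):=\tfrac12+v(s)-r(s,a)-\tilde pv(s,a)>0\quad\text{on }S_m\times A.$$
Extend $v$ by $v(m)=\Lambda$, with $\Lambda$ large. Let $u$ be the uniform law on $S_m$, and let $\bar v$ be the mean of $v$ under $u$. For $s\in S_m$, define
$$p'(\cdot|s,a)=(1-\lambda_{s,a})\,\tilde p(\cdot|s,a)+\lambda_{s,a}\delta_m,\qquad\lambda_{s,a}=\frac{\tilde\gamma(s,a)}{\Lambda-\tilde pv(s,a)}.$$
At the new state, define
$$p'(\cdot|m,a)=(1-\lambda)\delta_m+\lambda u,\qquad\lambda=\frac1{2(\Lambda-\bar v)}.$$
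The remaining states still move to $0$. Substitution gives $r(s,a)+p'v(s,a)=\frac12+v(s)$ on all of $S_{m+1}\times A$. Thus $p'$ is $(m+1)$-regular and has no positive gap on $S_{m+1}$.

As $e\downarrow0$ and $\Lambda\to\infty$, the rows of $p'$ on $S_m$ converge to those of $p$. The process starts in $S_m$, which is closed under $p$, so its law on every finite horizon converges in total variation. Hence $\liminf E_\mu^{\sigma,p'}N\ge E_\mu^{\sigma,p}N$.

Start with the $2$-regular kernel whose rows on $S_2$ are uniform, and alternate the two constructions. This yields
$$\sup_{p\in\mathcal P_2}E_\mu^{\sigma,p}N\ge\sum_{m=2}^nm\,g_K=\tfrac12(n^2+n-2)\,g_K.\qquad∎$$

*Remark 1.* Randomized rules are essential for the logarithmic dependence on $K$. If all rules are deterministic, the player in Proposition 4.3 holds only single arms. It must eventually hold the last arm to expire, whose position in the order of first use is uniform by symmetry. It thus pays at least $(K+1)/2$ in expectation, and the same proof gives at least $n(K-1)/2$ switches on $\mathcal P_1$.

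*Remark 2.* For $K=2$, the set $\mathcal P_1$ is semialgebraic of dimension $d=n$ and needs at least $d/2$ switches. The linear dependence in Theorem 2 is therefore necessary.

*Remark 3.* Our hard sets are not convex, and we leave the worst case over convex sets open. We make no claim about the running time or the transient values of the policies in Section 3.

## Appendix A: Proof of Auxiliary Lemmas

### A.1 Proof of Lemma 1

Suppose kernels $p_i\to p$ in the set have solutions $v_i$ with diverging spans. Normalize each $v_i$ to have minimum $0$ and maximum $1$, and pass to a subsequential limit $w$. Dividing (2.1) by the span gives $w(s)=\max_apw(s,a)$.

The set $\{w=0\}$ is closed under all actions, so it contains $C_p$. The set $\{w=1\}$ is closed under a maximizing rule. It therefore contains a recurrent state of that rule, which must lie in $C_p$. This is a contradiction. ∎

### A.2 Proof of Lemma 2

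There are countably many choices of the time and the deterministic rule $\Delta$, so fix both. On the event considered, the trajectory from that time on coincides with a Markov chain driven by $\Delta$. Almost surely, this chain enters a recurrent class and visits each of its states infinitely often. Its average reward converges to the stationary reward of the class.

By compactness, some $q\in\mathcal V_\Delta(b)$ belongs to $\mathcal U$ at all times. By (U2), $q$ and $p$ have the same rows $(s,\Delta(s))$ on the class. Average the inequality defining $\mathcal V_\Delta(b)$ against the stationary law of the class. The terms in $v$ cancel, so the stationary reward is at least $\alpha$. ∎

### A.3 Proof of Lemma 3

Telescoping gives
$$E\sum_{t<T}\gamma(X_t,A_t)=T\alpha_p-E\sum_{t<T}r(X_t,A_t)+O(1)=o(T).$$
By Fatou's lemma, $\liminf_TT^{-1}\sum_{t<T}\gamma(X_t,A_t)=0$ almost surely.

Let $c>0$ be the smallest transition probability within $S_m$. We apply the strong law for bounded martingale differences twice. First, each state of $S_m$ has lower visiting frequency at least $c$. Second, $\gamma(X_t,A_t)$ may be replaced in the average by $\sum_a\Delta_t(a|X_t)\gamma(X_t,a)$. On $\{N<\infty\}$, the limit inferior is therefore at least
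$$c\sum_{s\in S_m}\sum_a\Delta_\infty(a|s)\gamma(s,a),$$
so this sum vanishes. ∎

### A.4 Proof of Lemma 4

Generate the order from $k$ independent standard exponential lifetimes. The order is independent of the order statistics. Given the order, the $i$th death in the subset thus has mean time $h_k-h_{M_i}$. Unconditionally, it is the $i$th smallest of $j$ exponential variables. Hence
$$E[h_k-h_{M_i}]=h_j-h_{j-i}.$$

After that death, $j-i$ of the remaining $M_i$ arms belong to the subset. The last arm belongs to the subset with probability $j/k$, so $E[(j-i)/M_i]=j/k$. Substituting both identities into (4.1) gives the claim. ∎
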